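\documentclass[a4paper,conference]{IEEEtran}
\usepackage{amsmath,amssymb,mathtools,dsfont,stmaryrd}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\newtheorem{defi}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathds 1}

\title{A Short Proof of a Corrected Inner Bound\\
for Fixed-Length Strong Coordination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study two nodes with private and common randomness that must imitate
an i.i.d.\ law of signals and actions, on finite alphabets, in $n$ uses
of a noisy channel. We give a short proof of the inner bound of Cervia,
Oechtering and Skoglund, after two corrections: a sign is reversed, and
the probability of the atypical set is restored. Counterexamples show
that the bound is false without either correction. The coding argument
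bounds the induced distribution from below, point by point, and needs one
expectation and the variance of one bounded i.i.d.\ average.
\end{abstract}

\section{Introduction}

In strong coordination~\cite{cuff2010}, agents communicate so that their
actions become close in $L^1$ distance to an i.i.d.\ sequence with a
prescribed law. Over a noisy link, the channel input and output can be
made part of this requirement. An asymptotic inner bound for that problem
was given in~\cite{cervia2017}. Cervia, Oechtering and
Skoglund~\cite{cos2019} stated a fixed-length version, and later treated
error-free links~\cite{cos2021}.

The proofs we know for such bounds pass through an idealized system and
then compare it with the real one. With random
binning~\cite{haddadpour,cervia2017,cos2019}, one applies a uniformity
theorem twice and a Slepian--Wolf theorem once~\cite{osrb}, couples two
protocols, and removes an extra shared variable. With soft
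covering~\cite{cuff2013}, used for actions over noisy channels
in~\cite{obead}, one needs two covering estimates, a decoding estimate,
and a transfer to the real encoder.

Here we work with the real system only. The likelihood encoder divides by
a random sum $S$, and we replace $1/S$ by its minorant $\max\{2-S,0\}$.
The linear part lets one expectation account for both encoder and
decoder. The minorant is also bounded, so the effect of common randomness
is that of averaging bounded i.i.d.\ variables. No idealized system,
coupling, or covering estimate for the source is needed.

The closest argument is due to Yassaee, Aref and Gohari~\cite{yag}, who
condition on one codeword and apply Jensen's inequality to $1/S$ to bound
a probability of success. Our step is to use the truncated tangent
instead, which controls the whole induced distribution. We also borrow
the likelihood encoder~\cite{cuff2013}, threshold
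decoding~\cite{shannon}, truncation followed by a variance
bound~\cite{hayashi,cuff2013}, and the sampling of independent codes to
save shared randomness~\cite{ahlswede,newman}.

As printed, \cite[Thm.~1]{cos2019} is false. We prove it with two
necessary corrections, for finite alphabets and with rate constants no
worse than the original ones. Section~\ref{sec:model} fixes the model.
Section~\ref{sec:main} states and proves the bound, and ends with the
counterexamples.

\section{System model and background}\label{sec:model}

\subsection{Preliminaries}

All alphabets are finite, $\log$ is in base $2$, and
$s_+\coloneqq\max\{s,0\}$. We write $h(a)=-\log P(a)$,
$h(a|b)=-\log P(a|b)$, and $\imath(a;b)=h(a)-h(a|b)$. The standard normal
tail function is $Q$. For two probability distributions,
\begin{equation}\label{eq:l1}
\lVert P-P'\rVert_1=2\sum_a\bigl(P'(a)-P(a)\bigr)_+ .
\end{equation}

A sequence $a^n$ is \emph{$\delta$-typical} for $P$ if each letter $a$
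has frequency within $\delta P(a)$ of $P(a)$. By the triangle inequality,
every real function $\xi$ on the support of $P$ then satisfies
\begin{equation}\label{eq:avg}
\Bigl|\frac1n\sum_{i=1}^n\xi(a_i)-\E\xi\Bigr|\le\delta\,\E|\xi|.
\end{equation}

We use two classical results. By Hoeffding's inequality~\cite{hoeffding},
the frequency of a letter in $n$ i.i.d.\ draws is more than $t$ from its
mean with probability at most $2e^{-2nt^2}$. If $p$ is the least nonzero
value of $P$, the support has at most $1/p$ letters, so
\begin{equation}\label{eq:tau}
\tau_n(\delta)\coloneqq\Prob\{A^n\text{ is not $\delta$-typical}\}
\le\frac2p\,e^{-2np^2\delta^2}.
\end{equation}
By the Berry--Esseen theorem~\cite[Ch.~XVI.5]{feller}, i.i.d.\ variables
$\xi_i$ with mean $0$ and variance $\sigma^2>0$ satisfy, for all real
$t$,
\begin{equation}\label{eq:be}
\Bigl|\Prob\Bigl\{\sum_{i=1}^n\xi_i>t\sigma\sqrt n\Bigr\}-Q(t)\Bigr|
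\le\frac{6\,\E|\xi_1|^3}{\sigma^3\sqrt n}.
\end{equation}

\subsection{Point-to-point setting}

The source $U^n$ is i.i.d.\ with law $\bar P_U$. Both nodes know a
variable $C$, independent of $U^n$ and uniform on
$\llbracket1,K\rrbracket=\{1,\dots,K\}$, where
$K=\lfloor2^{nR_0}\rfloor$ and $R_0\ge0$. The encoder produces $X^n$ from
$(U^n,C)$, a memoryless channel $\bar P_{Y|X}$ turns it into $Y^n$, and
the decoder produces $V^n$ from $(Y^n,C)$. Both nodes may randomize
privately, as they do in the scheme of~\cite{cos2019}. We abbreviate
$Z\coloneqq(U,X,Y,V)$.

An auxiliary variable $W$ is \emph{admissible} for a target $\bar P_Z$ if
\begin{equation}\label{eq:fact}
\bar P_{WZ}=\bar P_U\bar P_{W|U}\bar P_{X|UW}\bar P_{Y|X}\bar P_{V|WY}.
\end{equation}
Letters of $U$ and $W$ with probability zero are discarded.

\subsection{Asymptotic case}

When the distance is only required to vanish as $n\to\infty$, the inner
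bound of~\cite{cervia2017} consists of the pairs $(\bar P_Z,R_0)$ for
which some admissible $W$ satisfies
\begin{equation}\label{eq:asym}
I(W;U)\le I(W;Y),\qquad R_0\ge I(W;UXV|Y).
\end{equation}
We do not use this result.

\section{Non-asymptotic case}\label{sec:main}

\begin{defi}
Given $\varepsilon$ and $n$, the pair $(\bar P_Z,R_0)$ is
\emph{$(\varepsilon,n)$-achievable} if some code of length $n$ and common
randomness rate $R_0$ induces a law with
$\lVert P_{Z^n}-\bar P_Z^{\otimes n}\rVert_1\le\varepsilon$.
\end{defi}

Here $\varepsilon$ is prescribed, as in~\cite[Def.~3]{cos2021}. Taken
literally, the wording in~\cite{cos2019} lets one choose $\varepsilon=2$,
which every code attains.

For an admissible $W$, let $p$ and $\tau_n$ refer to $\bar P_{WZ}$, and
set
\begin{align*}
d(w)&\coloneqq\E[\imath(W;Y)\,|\,W=w],\\
\xi_A&\coloneqq d(W)-\imath(W;A),\qquad A\in\{U,Y,Z\}.
\end{align*}
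The constants computed in~\cite[Sec.~III-D]{cos2019} are
\begin{gather*}
c_1\coloneqq H(UW)+H(U),\qquad c_3\coloneqq H(WZ)+H(W),\\
V_{\bar P}\coloneqq\E\bigl[\operatorname{Var}(\imath(W;Y)|W)\bigr]
=\E\xi_Y^2 .
\end{gather*}
Put $B\coloneqq6\,\E|\xi_Y|^3/V_{\bar P}^{3/2}$, with $B\coloneqq0$ if
$V_{\bar P}=0$, and
\[
\kappa\coloneqq B+4+\frac2p,\qquad
\delta_n\coloneqq\frac1{2p}\sqrt{\frac{\ln n}{n}}.
\]

\begin{theo}[Inner bound]\label{th:main}
Let $W$ be admissible for $\bar P_Z$, and let $n\ge1$, $R_0\ge0$,
$\delta\ge0$ and $0<\eta<1$ satisfy
\begin{subequations}\label{eq:rates}
\begin{align}
I(W;U)\le{}&I(W;Y)-c_1\delta\nonumber\\
&-Q^{-1}(\eta)\sqrt{\frac{V_{\bar P}}n}-\frac{\log n}{n},
\label{eq:rate1}\\
R_0\ge{}&I(W;UXV|Y)+c_3\delta\nonumber\\
&+Q^{-1}(\eta)\sqrt{\frac{V_{\bar P}}n}+\frac{3\log n}{2n}.
\label{eq:rate2}
\end{align}
\end{subequations}
Then $(\bar P_Z,R_0)$ is $(\varepsilon_{\mathrm{Tot}},n)$-achievable,
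where
\begin{equation}\label{eq:tot}
\varepsilon_{\mathrm{Tot}}=2\eta+2\tau_n(\delta)+\frac{2B+8}{\sqrt n}.
\end{equation}
In particular, for $2\kappa/\sqrt n<\varepsilon<2$, the pair is
$(\varepsilon,n)$-achievable if \eqref{eq:rates} holds with
$\eta=\varepsilon/2-\kappa/\sqrt n$ and some $\delta\ge\delta_n$.
\end{theo}

\paragraph*{Outline of the proof}
Section~\ref{sec:scheme} defines a code for one channel use.
Section~\ref{sec:l1} bounds its $L^1$ distance. Section~\ref{sec:rates}
applies that bound to a block of length $n$.

\begin{rem}[Comparison with the printed statement]\label{rem:printed}
In \cite[Thm.~1]{cos2019}, $\varepsilon$ is a multiple of $1/\sqrt n$.
The conditions there are \eqref{eq:rates} with $\delta=\varepsilon$,
$\eta=c_2\varepsilon+O(1/\sqrt n)$ and last terms $O(\log n/n)$, except
that the three terms after $I(W;Y)$ are added. We change two things.
\begin{enumerate}
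\item Those terms are subtracted. This is also what the rate constraints
at the end of \cite[Sec.~III-D]{cos2019} imply.
\item The probability $\tau_n(\delta)$, treated there as zero, is kept.
The choice $\delta=\varepsilon$ remains valid for
$\varepsilon\ge\delta_n$, hence for fixed $\varepsilon$ and large $n$.
For $\varepsilon$ of order $1/\sqrt n$ we take $\delta=\delta_n$.
\end{enumerate}
Section~\ref{sec:counter} shows that both changes are needed, and that
the order of $\delta_n$ cannot be lowered in general. We obtain
$c_2=1/2$, where the computation in~\cite{cos2019} gives $1/10$.

In~\cite{cos2019}, $V_{\bar P}$ is also identified with a minimum over
input laws. For nonconstant $W$, any other nonnegative constant may
replace $V_{\bar P}$ in \eqref{eq:rates} if $\delta$ is increased there
by $O(|Q^{-1}(\eta)|/\sqrt n)$. This is $O(\delta_n)$ when $\varepsilon$
is fixed, or equals $c/\sqrt n$ for a fixed $c>2\kappa$.
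\end{rem}

\begin{rem}[Comparison with the asymptotic case]
If both inequalities in \eqref{eq:asym} are strict, then
\eqref{eq:rates} holds for large $n$ with $\delta=\delta_n$ and
$\eta=1/\sqrt n$. The distance is then $O(1/\sqrt n)$.
\end{rem}

\subsection{One-shot coordination scheme}\label{sec:scheme}

Let $n=1$. Given a function $\lambda:\mathcal W\to(0,\infty)$, write
\[
r(w|a)\coloneqq\frac{\bar P(w|a)}{\lambda(w)},
\]
where $a$ stands for $u$, $y$ or $z=(u,x,y,v)$. For $\alpha,\beta,\rho>0$,
let $\mathcal G$ be the set of $(w,z)$ in the support of $\bar P_{WZ}$
with
\begin{equation}\label{eq:good}
r(w|u)\le\alpha,\quad r(w|y)\ge1/\beta,\quad r(w|z)\le\rho K.
\end{equation}

\begin{theo}[One-shot bound]\label{th:os}
Under \eqref{eq:fact}, some code with $K$ equiprobable values of common
randomness satisfies
\begin{equation}\label{eq:os}
\lVert P_Z-\bar P_Z\rVert_1
\le2\bar P(\mathcal G^{\mathrm c})+2\alpha+4\beta+\sqrt{2\rho}.
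\end{equation}
\end{theo}

The claim is trivial if $\beta\ge1$. Otherwise $\lambda(w)\le\beta<1$ on
$\mathcal G$, so replacing $\lambda$ by $\min\{\lambda,1\}$ removes no
point of $\mathcal G$. We therefore assume $\lambda\le1$.

A \emph{codebook} is a random set $\mathcal C\subseteq\mathcal W$ that
contains each $w$ independently with probability $\lambda(w)$. Draw $K$
independent codebooks. When $C=k$, both nodes use the $k$-th one, as
follows.
\begin{itemize}
\item The encoder picks $w\in\mathcal C$ with probability $r(w|u)/S$,
where $S\coloneqq\sum_{w'\in\mathcal C}r(w'|u)$, and sends
$X\sim\bar P(\cdot|u,w)$.
\item The decoder looks for a unique $\hat w=\hat w(y)\in\mathcal C$ with
$r(\hat w|y)\ge1/\beta$, and outputs $V\sim\bar P(\cdot|\hat w,y)$.
\end{itemize}
A node whose rule is undefined outputs a fixed letter.

\subsection{Analysis of the $L^1$ distance}\label{sec:l1}

We prove Theorem~\ref{th:os}. Expectations here are over the codebooks.
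Fix $z=(u,x,y,v)$ with $\bar P(z)>0$, and let
$\mathcal G_z\coloneqq\{w:(w,z)\in\mathcal G\}$.

\subsubsection{A bounded minorant}
Let $P_{\mathcal C}$ be the law of $Z$ when the codebook $\mathcal C$ is
used. If $\hat w(y)=w\in\mathcal G_z$, then by \eqref{eq:fact} the
probability that the encoder picks $w$ and the outcome is $z$ equals
\[
\bar P(u)\frac{r(w|u)}{S}\bar P(x|u,w)\bar P(y|x)\bar P(v|w,y)
=\bar P(z)\frac{r(w|z)}{S}.
\]
Since $1/S\ge(2-S)_+$, we get $P_{\mathcal C}(z)\ge\bar P(z)T(z)$, where
\[
T(z)\coloneqq\sum_{w\in\mathcal G_z}r(w|z)\,\one\{\hat w(y)=w\}\,(2-S)_+ .
\]
At most one term is nonzero, so $0\le T(z)\le2\rho K$.

\subsubsection{Its mean}
Fix $w\in\mathcal G_z$ and condition on $w\in\mathcal C$. Let $N$ count
the other codewords $w'$ with $r(w'|y)\ge1/\beta$. Then
\begin{equation}\label{eq:lin}
\one\{\hat w(y)=w\}\,(2-S)_+\ge2-S-2N,
\end{equation}
because $\hat w(y)=w$ if $N=0$, and the right side is at most $0$
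otherwise. Each word that $N$ can count has
$\lambda(w')\le\beta\bar P(w'|y)$. By independence,
\begin{align*}
\E[N\,|\,w\in\mathcal C]&\le\beta,\\
\E[S\,|\,w\in\mathcal C]&=r(w|u)+\sum_{w'\ne w}\bar P(w'|u)\le\alpha+1.
\end{align*}
The right side of \eqref{eq:lin} thus has conditional mean at least
$1-\alpha-2\beta$. As $r(w|z)\Prob\{w\in\mathcal C\}=\bar P(w|z)$,
\begin{align}
\mu(z)\coloneqq\E T(z)&\ge(1-\alpha-2\beta)\bar P(\mathcal G|z)\nonumber\\
&\ge1-\bar P(\mathcal G^{\mathrm c}|z)-\alpha-2\beta.\label{eq:mean}
\end{align}

\subsubsection{Averaging over the common randomness}
Let $\bar T(z)$ be the average of $T(z)$ over the $K$ codebooks. Then
$P_Z(z)\ge\bar P(z)\bar T(z)$ and
\[
\operatorname{Var}\bar T(z)\le\E[T(z)^2]/K\le2\rho\,\mu(z).
\]
A centered variable has positive and negative parts of equal mean. Hence,
by \eqref{eq:mean},
\begin{align*}
\E(1-\bar T(z))_+&\le(1-\mu(z))_++\tfrac12\E|\bar T(z)-\mu(z)|\\
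&\le\bar P(\mathcal G^{\mathrm c}|z)+\alpha+2\beta
+\tfrac12\sqrt{2\rho\,\mu(z)}.
\end{align*}
Multiply by $2\bar P(z)$ and sum over $z$. By \eqref{eq:l1}, the left
side becomes at least $\E\lVert P_Z-\bar P_Z\rVert_1$. On the right,
$\sum_z\bar P(z)\mu(z)\le\E\sum_zP_{\mathcal C}(z)\le1$, so
$\sum_z\bar P(z)\sqrt{\mu(z)}\le1$ by Cauchy--Schwarz. Thus
\eqref{eq:os} holds on average, and hence for some choice of the
codebooks.\hfill$\blacksquare$

\subsection{Fixed-length scheme and rate conditions}\label{sec:rates}

We prove Theorem~\ref{th:main}. Put $\gamma=\frac12\log n$ and
$\theta=Q^{-1}(\eta)\sqrt{nV_{\bar P}}$. Apply Theorem~\ref{th:os} to
$\bar P_{WZ}^{\otimes n}$, with
\begin{gather*}
\lambda(w^n)=2^{-\theta-\gamma}\prod_{i=1}^n\bar P_W(w_i)\,2^{d(w_i)},\\
\alpha=\beta=2^{-\gamma},\qquad\rho=2^{1-2\gamma}.
\end{gather*}
Then $2\alpha+4\beta+\sqrt{2\rho}=8\cdot2^{-\gamma}$, and
$\rho K\ge2^{nR_0-2\gamma}$ because $K\ge2^{nR_0-1}$.

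Let $\Sigma_A$ be the sum of $\xi_A$ over the $n$ positions. Since
$\log r(W^n|A^n)=\theta+\gamma-\Sigma_A$, the conditions \eqref{eq:good}
hold if
\begin{equation}\label{eq:three}
\Sigma_U\ge\theta+2\gamma,\quad\Sigma_Y\le\theta,\quad
\Sigma_Z\ge\theta+3\gamma-nR_0.
\end{equation}
The means of the summands are $\E\xi_Y=0$ and
\[
\E\xi_U=I(W;Y)-I(W;U),\quad\E\xi_Z=-I(W;UXV|Y).
\]
Moreover $d(w)\ge0$, being a divergence, and
\begin{align*}
\xi_U&=d(W)-h(U)+h(U|W),\\
\xi_Z&=h(W|Z)-\E[h(W|Y)\,|\,W].
\end{align*}
It follows that
\begin{align*}
\E|\xi_U|&\le I(W;Y)+H(U)+H(U|W)\le c_1,\\
\E|\xi_Z|&\le H(W|Z)+H(W|Y)\le c_3.
\end{align*}
By \eqref{eq:avg} and \eqref{eq:rates}, every $\delta$-typical sequence
therefore satisfies the first and third inequalities of
\eqref{eq:three}. The second fails with probability at most
$\eta+B/\sqrt n$ by \eqref{eq:be}, and never fails if $V_{\bar P}=0$. So
\[
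\bar P(\mathcal G^{\mathrm c})\le\tau_n(\delta)+\eta+B/\sqrt n,
\]
and \eqref{eq:os} gives \eqref{eq:tot}. For $\delta\ge\delta_n$,
\eqref{eq:tau} gives $\tau_n(\delta)\le2/(p\sqrt n)$, whence
$\varepsilon_{\mathrm{Tot}}\le2\eta+2\kappa/\sqrt n$.\hfill$\blacksquare$

\begin{rem}[Trade-off between distance and rate]
Multiples of $1/\sqrt n$ up to $2\kappa/\sqrt n$ are also reached, for
large $n$. Run the proof with $\gamma=\log n$, which doubles the last
terms in \eqref{eq:rates}, and with $\delta=2\delta_n$ and
$\eta=Q(\delta\sqrt n)\le1/\sqrt n$. By \eqref{eq:avg}, typical sequences
now also satisfy $\Sigma_Y\le n\delta\sqrt{V_{\bar P}}=\theta$. The
distance is then at most $4/(pn^2)+8/n$.
\end{rem}

\begin{rem}[The binning estimate]
In Theorem~\ref{th:os} for a block, take $K=2^{nR_0}$, the constant
$\lambda=2^{-n(R+R_0)}$, and
$(\alpha,\beta,\rho)=(2^{-\gamma_1},2^{-\gamma_2},2^{-\gamma_3})$. Then
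$\mathcal G$ contains, up to a null set, the intersection of the three
sets $\mathcal S_{\gamma_i}$ of~\cite{cos2019}. For $\gamma_1\ge1$,
\eqref{eq:os} thus implies the general estimate that opens
\cite[Sec.~III-D]{cos2019}, whose value is
\[
2\bar P(\mathcal S_{\gamma_1}^{\mathrm c})
+10\bar P(\mathcal S_{\gamma_2}^{\mathrm c})
+2\bar P(\mathcal S_{\gamma_3}^{\mathrm c})
+\sqrt{2\alpha}+10\beta+\sqrt{2\rho}.
\]
\end{rem}

\subsection{Necessity of the corrections}\label{sec:counter}

This section is not used in the proof. In both examples the target has
$V=U$, with $X$ uniform and independent of $U$. The choice $W=(U,X)$ is
then admissible. A code at distance at most $\varepsilon$ has
$\Prob\{V^n\ne U^n\}\le\varepsilon/2$.

\begin{prop}[The sign]
Let $U$ be a uniform bit, and let the channel erase a four-letter input
with probability $1/2$. For all $n$ and $R_0$, every code is at distance
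at least $1/4$ from the target.
\end{prop}

\begin{IEEEproof}
Condition on $C$ and on the erasure pattern, which are jointly
independent of $U^n$. If $J$ positions are unerased, $Y^n$ has at most
$4^J$ values, so $V^n=U^n$ with probability at most $4^J2^{-n}$. This is
at most $1/2$ when $J<n/2$. Since $J$ is symmetric about $n/2$ and
$\Prob\{J=n/2\}\le1/2$, we have $\Prob\{J<n/2\}\ge1/4$. Hence
$\Prob\{V^n\ne U^n\}\ge1/8$.
\end{IEEEproof}

Here $I(W;U)=I(W;Y)=1$. With the printed sign, this target would be
achievable with $\varepsilon=O(1/\sqrt n)$ for large $n$ and $R_0$,
whether $\delta=\varepsilon$ or $\delta=\delta_n$.

\begin{prop}[The size of $\delta$]
Let $U$ be Bernoulli$(1/3)$, let $\sigma^2=\operatorname{Var}h(U)>0$, and
let the channel be binary and noiseless. Codes at distance
$\varepsilon=O(1/\sqrt n)$ from the target need
\[
R_0\ge H(U)+(\sigma-o(1))\sqrt{\frac{\ln n}{n}}.
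\]
\end{prop}

\begin{IEEEproof}
Let $\phi(C,Y^n)$ be the maximum a posteriori estimate of $U^n$ under the
code. It is correct at least as often as $V^n$. So the event
$U^n\in\{\phi(k,Y^n):1\le k\le K\}$ has probability at least
$1-\varepsilon/2$ under the code, and at least $1-\varepsilon$ under the
target. Under the target, $U^n$ and $Y^n$ are independent. Hence some
fixed set of at most $2^{nR_0}$ source words has probability at least
$1-\varepsilon$. Its words with $h(u^n)>nR_0+\log n$ have total
probability at most $1/n$, so
\[
\Prob\{h(U^n)>nR_0+\log n\}\le\varepsilon+1/n.
\]
By \eqref{eq:be}, $t_n\coloneqq(nR_0+\log n-nH(U))/(\sigma\sqrt n)$
satisfies $Q(t_n)=O(1/\sqrt n)$. Since $\ln Q(t)\sim-t^2/2$ as
$t\to\infty$, we get $t_n\ge(1-o(1))\sqrt{\ln n}$.
\end{IEEEproof}

Here $I(W;U)=H(U)<1=I(W;Y)$, $V_{\bar P}=0$ and $I(W;UXV|Y)=H(U)$. With
either sign, the choice $\delta=\varepsilon$ would allow
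$R_0=H(U)+O(1/\sqrt n)$, which is too small.

Both propositions apply to all codes with at most $2^{nR_0}$ values of
$C$, and the distance is continuous in the target. They therefore remain
counterexamples if one takes the closure of the set of
$(\varepsilon,n)$-achievable pairs, as in~\cite{cos2019}.

\begin{thebibliography}{99}
\small

\bibitem{cuff2010}
P.~Cuff, H.~Permuter, and T.~Cover, ``Coordination capacity,''
\emph{IEEE Trans. Inf. Theory}, vol.~56, 2010.

\bibitem{cervia2017}
G.~Cervia, L.~Luzzi, M.~Le~Treust, and M.~Bloch, ``Strong coordination of
signals and actions over noisy channels,'' in \emph{Proc. IEEE ISIT},
2017, arXiv:1705.05587.

\bibitem{cos2019}
G.~Cervia, T.~Oechtering, and M.~Skoglund, ``Fixed-length strong
coordination,'' in \emph{Proc. IEEE ITW}, 2019, arXiv:1909.12691.

\bibitem{cos2021}
G.~Cervia, T.~Oechtering, and M.~Skoglund, ``$(\epsilon,n)$ fixed-length
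strong coordination capacity,'' arXiv:2101.06937, 2021.

\bibitem{haddadpour}
F.~Haddadpour, M.~H. Yassaee, S.~Beigi, A.~Gohari, and M.~R. Aref,
``Simulation of a channel with another channel,'' arXiv:1305.5901, 2013.

\bibitem{osrb}
M.~H. Yassaee, M.~R. Aref, and A.~Gohari, ``Non-asymptotic output
statistics of random binning and its applications,'' in \emph{Proc. IEEE
ISIT}, 2013, arXiv:1303.0695.

\bibitem{cuff2013}
P.~Cuff, ``Distributed channel synthesis,'' \emph{IEEE Trans. Inf.
Theory}, vol.~59, 2013.

\bibitem{obead}
S.~A. Obead, B.~N. Vellambi, and J.~Kliewer, ``Strong coordination over
noisy channels,'' arXiv:1808.05475, 2018.

\bibitem{yag}
M.~H. Yassaee, M.~R. Aref, and A.~Gohari, ``A technique for deriving
one-shot achievability results in network information theory,'' in
\emph{Proc. IEEE ISIT}, 2013, arXiv:1303.0696.

\bibitem{shannon}
C.~E. Shannon, ``Certain results in coding theory for noisy channels,''
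\emph{Inf. Control}, vol.~1, 1957.

\bibitem{hayashi}
M.~Hayashi, ``General nonasymptotic and asymptotic formulas in channel
resolvability and identification capacity and their application to the
wiretap channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, 2006.

\bibitem{ahlswede}
R.~Ahlswede, ``Elimination of correlation in random codes for arbitrarily
varying channels,'' \emph{Z. Wahrsch. Verw. Gebiete}, vol.~44, 1978.

\bibitem{newman}
I.~Newman, ``Private vs.\ common random bits in communication
complexity,'' \emph{Inf. Process. Lett.}, vol.~39, 1991.

\bibitem{hoeffding}
W.~Hoeffding, ``Probability inequalities for sums of bounded random
variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, 1963.

\bibitem{feller}
W.~Feller, \emph{An Introduction to Probability Theory and Its
Applications}, vol.~II, 2nd~ed. Wiley, 1971.

\end{thebibliography}
\end{document}
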